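# Realizability of Random Interpretation Sets in Abstract Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dung frameworks, SETAFs, bipolar abstract dialectical frameworks (BADFs) and general ADFs form a strict expressiveness hierarchy. We ask whether this hierarchy is visible on typical inputs. Interpretations over $n$ statements are drawn at random until the set drawn can no longer be realized. Each statement is independently true with probability $p$, false with probability $p$, and undecided otherwise. For fixed $0<p<1/2$ we determine the exponential growth rate of this stopping time for SETAFs, BADFs and ADFs. The rates hold under preferred semantics and, with the all-undecided interpretation added, under admissible and complete semantics. For $p\le1/3$, which includes the uniform distribution, BADFs and general ADFs fail at the very same draw with high probability. For $p>1/3$ they are exponentially far apart, and for $1/\sqrt5\le p<1/2$ BADFs have the same rate as SETAFs. For uniform two-valued interpretations under model or preferred semantics, BADFs fail after $2^{n/2+o(n)}$ draws.

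## 1 Introduction

The argumentation frameworks (AFs) of Dung (1995) have been generalized in several directions. SETAFs allow collective attacks (Nielsen and Parsons 2006), and abstract dialectical frameworks (ADFs) allow arbitrary acceptance conditions (Brewka and Woltran 2010). In between lie the bipolar ADFs (BADFs), in which every link is supporting or attacking.

Such formalisms can be compared through *realizability*, that is, by asking which sets of interpretations are exactly the semantics of some knowledge base. Dunne et al. (2015) studied this for AFs, Strass (2015) for two-valued ADF semantics, and Pührer (2015) for three-valued ADF semantics. Linsbichler, Pührer and Strass (2016) treated all four formalisms over a fixed vocabulary. They proved that

$$\mathrm{AF}<_e\mathrm{SETAF}<_e\mathrm{BADF}<_e\mathrm{ADF}$$

under admissible, complete, preferred and model semantics. Later, Dvořák, Keshavarzi Zafarghandi and Woltran (2020) characterized the preferred and stable signatures of SETAFs.

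The hierarchy is established by small, carefully chosen sets. It does not tell us whether a restriction matters for interpretations that were not designed to defeat it. We therefore ask: *how many independent random interpretations can each formalism realize exactly?* For uniformly drawn interpretations, the following table gives the number of draws at which realizability first fails. The entries hold with high probability, the exponential ones up to a factor $e^{o(n)}$.

| | three-valued (preferred) | two-valued (models) |
|---|---|---|
| AF | $O(\log n)$ | $O(\log n)$ |
| SETAF | $(9/8)^{n/2}$ | $(4/3)^{n/2}$ |
| BADF | $(9/7)^{n/2}$ | $2^{n/2}$ |
| ADF | $(9/7)^{n/2}$ | never |

The two entries $(9/7)^{n/2}$ agree in the strongest sense: with high probability, BADFs succeed until the first draw that no ADF can accommodate. The uniform distribution is exactly where this phenomenon ends. If undecided values are any rarer, BADFs fall exponentially behind. The theorem covering all three-valued distributions of our model has four phases.

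The main difficulty is to exclude all unwanted interpretations at once while keeping every link bipolar. After the preliminaries, we give a deterministic construction that does so. We then show that random sets meet its requirements, derive the expressiveness results, and close with related work.

## 2 Preliminaries

**Three-Valued Interpretations.** Let $A=\{1,\dots,n\}$. We write $1,-1,0$ for $\mathbf t,\mathbf f,\mathbf u$, so an interpretation is a vector $v\in\{1,-1,0\}^A$. Its sets of decided and undecided statements are $\mathrm{dec}(v)$ and $\mathrm{und}(v)$, and $v_{\mathbf u}$ is the zero vector.

We say that $w$ *extends* $v$, written $v\le_i w$, if $w_a=v_a$ for all $a\in\mathrm{dec}(v)$. The set of two-valued extensions of $v$ is $[v]_2$, and $v|^a_c$ is $v$ with the value of $a$ set to $c$. A *conflict* of $v$ and $w$ is a statement $a$ with $v_aw_a=-1$. Interpretations without a conflict are *compatible*. We also put

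$$\Delta(z,w)=\{b\in\mathrm{dec}(w)\mid z_b\ne w_b\},\qquad d(z,w)=|\Delta(z,w)|.$$

For every $z$, the interpretations $v$ and $w$ have at most $d(z,v)+d(z,w)$ conflicts.

**Abstract Argumentation Formalisms.** An ADF $D$ consists of acceptance functions $f_a:\{1,-1\}^A\to\{1,-1\}$ for $a\in A$. It is *bipolar* if each $f_a$ is non-decreasing or non-increasing in each coordinate, including coordinate $a$. An interpretation $v$ is

- *admissible* if $f_a$ is constantly $v_a$ on $[v]_2$ for all $a\in\mathrm{dec}(v)$;
- *complete* if, in addition, $f_a$ is non-constant on $[v]_2$ for all $a\in\mathrm{und}(v)$;
- *preferred* if it is $\le_i$-maximal admissible, or equivalently $\le_i$-maximal complete;
- a *model* if it is two-valued and admissible.

The corresponding sets are $\mathit{adm}(D)$, $\mathit{com}(D)$, $\mathit{prf}(D)$ and $\mathit{mod}(D)$. Two compatible admissible interpretations have a common admissible extension, so distinct preferred interpretations are incompatible.

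A SETAF is a set of attacks $(B,a)$ with $\emptyset\ne B\subseteq A$. It is read as the BADF in which $f_a(x)=-1$ iff some attack $(B,a)$ has all of $B$ true in $x$. Thus $v$ is admissible iff every attack on a true statement contains a false one, and every false statement has an attack consisting of true ones. An AF is a SETAF with $|B|=1$ throughout.

**Realizability.** A set $V$ is *realizable* in a formalism $\mathcal F$ under $\sigma$ if $\sigma(D)=V$ for some $D\in\mathcal F$ over $A$. No further statements may be introduced.

**Proposition 1.** *Let $V\neq\emptyset$ be a $\le_i$-antichain whose members each decide at least two statements.*

1. *If $\mathit{adm}(D)$ or $\mathit{com}(D)$ equals $V\cup\{v_{\mathbf u}\}$, then $\mathit{prf}(D)=V$.*
2. *If $\mathit{adm}(D)=V\cup\{v_{\mathbf u}\}$, then also $\mathit{com}(D)=V\cup\{v_{\mathbf u}\}$.*

*Proof.* For (1), take maximal elements. For (2), we have $V\subseteq\mathit{com}(D)\subseteq\mathit{adm}(D)$. If $v_{\mathbf u}$ were not complete, some $f_a$ would be constant, and an interpretation deciding only $a$ would be admissible. $\square$

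**Random Interpretations.** Fix $0<p\le1/2$ and put $q=1-2p$. The draws $v^1,v^2,\dots$ have independent coordinates, equal to $1,-1,0$ with probabilities $p,p,q$. Let $V_m=\{v^1,\dots,v^m\}$.

**Definition 1.** For $\sigma\in\{\mathit{prf},\mathit{mod}\}$, the *capacity* $\tau^\sigma_{\mathcal F}$ is the least $m\geq1$ for which $V_m$ is not realizable in $\mathcal F$ under $\sigma$, or $\infty$ if there is none. For $\sigma\in\{\mathit{adm},\mathit{com}\}$ we use $V_m\cup\{v_{\mathbf u}\}$ in place of $V_m$.

Adding $v_{\mathbf u}$ avoids a trivial failure, since these two semantics always have a least element.

"With high probability" (whp) means with probability tending to $1$ as $n\to\infty$, with $p$ fixed. We write $\tau\doteq\rho^{-n/2}$ if $\frac1n\ln\tau\to-\frac12\ln\rho$ in probability. Four quantities will recur:

$$\rho_0=1-2p^2,\qquad\rho_1=1-p+p^2,\qquad\rho_2=4p^2,\qquad\rho_3=1-p^2.$$

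## 3 A Framework for Bipolar Realization

### 3.1 Helpers and Objectors

A *polarity matrix* $S=(s_{ab})$ has zero diagonal and entries $\pm1$ elsewhere. An ADF *has polarity* $S$ if $f_a$ is non-decreasing in $s_{ab}x_b$ whenever $b\ne a$. Every BADF has some polarity.

**Definition 2.** For $c\in\{1,-1\}$, the *helpers* of value $c$ for $a$ in $z$ are

$$H_a^c(z)=\{b\ne a\mid z_b=c\,s_{ab}\}.$$

For $a\in\mathrm{dec}(z)$ we abbreviate $H_a(z)=H_a^{z_a}(z)$. We say that

- $w$ *certifies* $a$ at $z$ if $w_a=z_a\ne0$ and $H_a(w)\subseteq H_a(z)$;
- $w$ *forces* $v$ at $a$ if $v_a=0$, $w_a\ne0$ and $H_a(w)\subseteq H_a^{w_a}(v)$.

**Proposition 2.** *Let $D$ be a BADF with polarity $S$.*

1. *If $w$ is admissible and certifies $a$ at $z$, then $f_a$ is constantly $z_a$ on $[z]_2$.*
2. *No admissible interpretation forces a preferred one.*
3. *If some preferred $v$ has $\mathrm{und}(v)=\{a\}$, then all admissible $w,w'$ with $w_a=1$ and $w'_a=-1$ satisfy $H_a(w)\cap H_a(w')\neq\emptyset$.*

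*Proof.* (1) There is a $y\in[w]_2$ with $H_a(y)=H_a(w)$, and $f_a(y)=w_a$. Every $x\in[z]_2$ has $x_a=y_a$ and $H_a(x)\supseteq H_a(y)$. Hence $f_a(x)=w_a$ by monotonicity.

(2) If $w$ forces $v$ at $a$, then $v|^a_{w_a}$ is admissible by (1), and it strictly extends $v$.

(3) By maximality of $v$ we have $f_a(v|^a_c)=-c$ for both signs $c$. So $f_a$ is not non-decreasing in coordinate $a$. Suppose the two helper sets are disjoint, and choose a two-valued $x$ with $H_a^1(x)=H_a(w)$. Then $H_a^{-1}(x)\supseteq H_a(w')$, and (1) gives $f_a(x|^a_c)=c$ for both signs. So $f_a$ is not non-increasing in coordinate $a$ either, a contradiction. $\square$

**Example 1.** Linsbichler, Pührer and Strass (2016) separate BADFs from ADFs under preferred semantics by $\{\mathbf{tt},\mathbf{tf},\mathbf{fu}\}$. If $s_{21}=-1$, then $\mathbf{tt}$ forces $\mathbf{fu}$. If $s_{21}=1$, then $\mathbf{tf}$ does. Hence no polarity is possible.

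To construct a BADF, we let one statement object to each unwanted interpretation.

**Proposition 3.** *Fix $S$ and $V$. Suppose every $z\notin V\cup\{v_{\mathbf u}\}$ has an objector $o(z)\in\mathrm{dec}(z)$ such that:*

- **(O1)** *no member of $V$ certifies $o(z)$ at $z$;*
- **(O2)** *if $o(z)=o(z')=a$ and $z_a=-z'_a$, then $H_a(z)\cup H_a(z')\ne A\setminus\{a\}$.*

*Then some BADF $D$ has $\mathit{adm}(D)=V\cup\{v_{\mathbf u}\}$.*

*Proof.* Put $f_a(x)=-x_a$ if there is a $z$ with $o(z)=a$, $z_a=x_a$ and $H_a(x)\subseteq H_a(z)$. Otherwise put $f_a(x)=x_a$.

Additional helpers can only make $a$ keep its value, so $D$ has polarity $S$. If $f_a(x|^a_c)=-c$ held for both signs, the two witnesses would violate (O2), because $H_a^1(x)\cup H_a^{-1}(x)=A\setminus\{a\}$. Thus $f_a$ is non-decreasing in coordinate $a$, and $D$ is bipolar.

For $w\in V$, $a\in\mathrm{dec}(w)$ and $x\in[w]_2$ we have $H_a(w)\subseteq H_a(x)$, so (O1) gives $f_a(x)=w_a$. An unwanted $z$ with $o(z)=a$ has an extension $x\in[z]_2$ with $H_a(x)=H_a(z)$, and there $f_a(x)=-z_a$. $\square$

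### 3.2 Regular Sets

We use essentially one polarity matrix for all sets. Let $N\ge n$ be the least prime with $N\equiv3\pmod4$. By the prime number theorem for progressions, $N=n+o(n)$. The $N\times N$ matrix $Q$ of Legendre symbols of $a-b$ modulo $N$ satisfies $Q^T=-Q$ and $QQ^T=NI-J$, where $J$ is the all-ones matrix (Paley 1933). Let $S_0$ be its upper left $n\times n$ block. For large $n$ its operator norm is at most $2\sqrt n$, and any two of its rows agree in $n/2+o(n)$ positions.

A *variant* of $S_0$ is a polarity matrix $S$ that differs from it only at entries $(a,b)$ of cyclic distance at most $\sqrt n$ modulo $n$. Variants have two useful properties.

**(S1)** *If $y\in\{1,-1,0\}^A$ and $\xi>0$, then $|(Sy)_a|\ge\xi n$ for at most $36/\xi^2$ statements $a$.*

Indeed, the absolute row and column sums of $S-S_0$ are at most $4\sqrt n$. Hence $\|S\|\le6\sqrt n$ and $\|Sy\|^2\le36n^2$.

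**(S2)** *Every set of $2k>2\sqrt n$ statements has a pairing with the following property. If a pair $\{a,b\}$ is decided in $z$, then exactly one of $b\in H_a(z)$ and $a\in H_b(z)$ holds.*

To see this, pair the $i$-th smallest element with the $(i+k)$-th. Their cyclic distance is at least $k$, so $s_{ab}=-s_{ba}$.

**Definition 3.** Let $0<\eta\le1/4$ and $K\in\mathbb N$. Distinct members of $V$ are *neighbours* if they have at most $\eta n$ conflicts. The set $V$ is *$(\eta,K)$-regular for $S$* if the following hold.

- **(R1)** Every $v\in V$ has $|\mathrm{und}(v)|\ge\eta n$, and $|H_a^c(v)|\ge\eta n$ for all $a,c$. Each $b\in\mathrm{dec}(v)$ lies in $H_a(v)$ for at least $\eta n$ statements $a\in\mathrm{dec}(v)$.
- **(R2)** For each interpretation $z$, at most $K$ members $w$ satisfy, for some $a$ and $c$, both $|H_a^c(z)|\le(\frac12+\eta)n$ and $|H_a^c(w)\setminus H_a^c(z)|\le\eta n$.
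- **(R3)** No member has two neighbours.
- **(R4)** Neighbours $v,w$ have $|\mathrm{und}(v)\cap\mathrm{und}(w)|\ge\eta n$. Each $b\in\mathrm{dec}(v)$ lies in $H_a(v)$ for at least $\eta n$ statements $a\in\mathrm{dec}(v)\cap\mathrm{und}(w)$.
- **(R5)** For distinct $v,w\in V$ and all $a$, the set $H_a^1(v)\cup H_a^{-1}(w)$ misses more than $\eta n$ elements of $A\setminus\{a\}$.
- **(R6)** For each $v\in V$, at most one $a\in\mathrm{und}(v)$ admits a $w\in V$ with $w_a\neq0$ and $|H_a(w)\setminus H_a^{w_a}(v)|\le\eta n$.

Regularity passes to subsets. For regular sets, it turns out to be enough to avoid compatibility and forcing.

**Theorem 4.** *Fix $\eta$ and $K$, and let $n$ be sufficiently large. Let $V$ be $(\eta,K)$-regular for a variant $S$ of $S_0$. If the members of $V$ are pairwise incompatible and none forces another, then some BADF $D$ has $\mathit{adm}(D)=V\cup\{v_{\mathbf u}\}$.*

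*Proof.* Put $\gamma=\eta/4$ and $\delta=\eta/30$. Constants in $O(1)$ depend only on $\eta$ and $K$. A member $w$ is *close* to $z$ if $d(z,w)\le\gamma n$. Two members close to the same $z$ are neighbours, so by (R3) at most two members are close to $z$.

*Step 1: Exceptional statements.* Call $a\in\mathrm{dec}(z)$ *heavy* at $z$ if $|H_a(z)|>|\mathrm{dec}(z)|/2+\delta n$. Call it *exceptional* if it is heavy, or if some $w\in V$ satisfies $H_a^{z_a}(w)\subseteq H_a(z)$ together with one of the following:

- (i) $w$ is not close to $z$;
- (ii) all but at most $\eta n/3$ elements of $\mathrm{und}(w)$ lie in $H_a(z)$.

We claim that only $O(1)$ statements are exceptional at any $z$. Since

$$z_a(Sz)_a=2|H_a(z)|-|\mathrm{dec}(z)|+1,$$

property (S1) bounds the number of heavy statements. For the others, (R2) leaves at most $K$ choices of $w$. Fix one of them.

- In case (i), let $y$ agree with $w$ on $\Delta(z,w)$ and be zero elsewhere. No element of $\Delta(z,w)$ lies in $H_a^{z_a}(w)$, so $|(Sy)_a|\ge\gamma n-1$.
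- In case (ii), let $y$ agree with $z$ on $\mathrm{und}(w)$ and be zero elsewhere. Then $|(Sy)_a|\ge\eta n/3$ by (R1).

In both cases $y$ does not depend on $a$, so (S1) proves the claim.

Call $a\in\mathrm{dec}(z)$ *free* if it is neither exceptional nor certified by a close member. By (i), no member at all certifies a free statement.

*Step 2: Choosing objectors.* We divide the interpretations $z\notin V\cup\{v_{\mathbf u}\}$ into three types.

**Type 1:** $z$ extends some $v\in V$, and $X=\mathrm{dec}(z)\setminus\mathrm{dec}(v)$ has size at most $\eta n/3$.

If $w\in V$ certifies $a\in X$, then $H_a(w)\subseteq H_a^{w_a}(v)\cup(X\setminus\{a\})$. For $|X|=1$ this would mean that $w$ forces $v$. For $|X|\ge2$, condition (R6) allows it for at most one $a$. So some $a\in X$ is uncertified, and we choose it as $o(z)$.

**Type 2:** $z$ is not of type 1, and $|\mathrm{und}(z)|\ge5\delta n$.

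We choose any free statement, and must show that one exists. If $|\mathrm{dec}(z)|<\delta n$, then no statement is heavy, and by (R1) no set $H_a^c(w)$ fits into $H_a(z)$. Every decided statement is then free. Otherwise, by Step 1, it suffices to find $\delta n$ decided statements that no close member certifies. This is trivial if no member is close. Three cases remain.

- Only $v$ is close, and $d(z,v)=0$. As $z$ is not of type 1, it decides more than $\eta n/3$ statements of $\mathrm{und}(v)$. None of these is certified by $v$.
- Only $v$ is close, and there is some $b\in\Delta(z,v)$. By (R1), at least $(\eta-\gamma)n$ statements $a$ have $z_a=v_a\neq0$ and $b\in H_a(v)$. For these, $b\notin H_a(z)$, so $v$ does not certify them.
- Both $v$ and $w$ are close. They are incompatible, so we may assume that there is some $b\in\Delta(z,v)$. Argue as in the previous case, using (R4). The statements obtained are undecided in $w$, so $w$ does not certify them either.

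**Type 3:** $z$ is not of type 1, and $|\mathrm{und}(z)|<5\delta n$.

A *cluster* is a connected component of the neighbour relation, and has one or two members. For each cluster $C$, fix a set $P_C$ of $2\lfloor\eta n/2\rfloor$ statements undecided in all its members. This is possible by (R1) and (R4). Using (S2), fix a pairing of each $P_C$, and a *global* pairing of $2\lfloor n/2\rfloor$ statements.

Say that $z$ is *near* $C$ if $d(z,w)\le2\gamma n$ for some $w\in C$. Since $4\gamma=\eta$, each $z$ is near at most one cluster. We select a pair of free statements as follows.

- If some member is close to $z$, then all close members lie in one cluster $C$, and they certify nothing in $P_C$. At most $5\delta n+O(1)$ elements of $P_C$ are undecided or exceptional at $z$. As $5\delta=\eta/6$, some pair of $P_C$ is free, and we select it.
- If no member is close, we select a free global pair. If $z$ is near a cluster $C$, we require the pair to be disjoint from $P_C$. This excludes at most $\eta n+5\delta n+O(1)<\lfloor n/2\rfloor$ pairs in total.

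By (S2), the selected pair can be written as $\{a,b\}$ with $b\notin H_a(z)$. We put $o(z)=a$.

*Step 3: Consistency.* Condition (O1) holds by construction. Suppose that $z,z'$ violate (O2) at $a$, so that

$$z_a=-z'_a\qquad\text{and}\qquad H_a(z)\cup H_a(z')=A\setminus\{a\}.$$

Assume first that both are of type 1, extending $v$ and $v'$ by sets $X$ and $X'$. If $v=v'$, the union misses the nonempty set $\mathrm{und}(v)\setminus(X\cup X')$, which does not contain $a$. If $v\ne v'$, then $H_a^{z_a}(v)\cup H_a^{z'_a}(v')$ misses at most $2\eta n/3$ elements, contrary to (R5).

Assume next that only $z$ is of type 1, extending $v$ by $X$. Both $H_a^{z'_a}(v)$ and $\mathrm{und}(v)\setminus X$ avoid $H_a(z)\cup\{a\}$, so both lie in $H_a(z')$. By (ii), $a$ is exceptional at $z'$. But it was chosen free.

Finally, assume that neither is of type 1. Then $a$ is heavy at neither, and therefore

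$$|\mathrm{und}(z)|+|\mathrm{und}(z')|\le4\delta n+2,\qquad|H_a(z)\cap H_a(z')|\le2\delta n+1.$$

In particular, both are of type 3. They agree on every statement that is decided in both and lies in exactly one of the two helper sets. Hence they differ on at most $6\delta n+4\le\gamma n$ statements.

If one of them selected its pair in $P_C$, then the other is near $C$. Since $a\in P_C$, the other also selected its pair in $P_C$. Otherwise both used the global pairing. In either case $a$ has the same partner $b$ for $z$ and for $z'$. This $b$ lies in neither helper set, a contradiction.

Proposition 3 now yields the BADF. $\square$

## 4 Random Interpretation Sets

We use one elementary estimate repeatedly. Suppose each of $n$ independent coordinates passes a test with probability at most $\theta>0$. A union bound over the set of failures shows that all but $O(\eta n)$ coordinates pass with probability at most

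$$\theta^ne^{g(\eta)n},\qquad\text{where }g(\eta)\to0\text{ as }\eta\to0.\tag{1}$$

Put $\beta_0=1-4p^2+2p^3$ and $\beta_1=p+(1-p)^3$. For $0<p<1/2$ we have

$$\beta_0<\rho_0^{3/2}\qquad\text{and}\qquad\beta_1<\rho_1^{3/2}.\tag{2}$$

The first inequality follows from $\beta_0<1-3p^2\le\rho_0^{3/2}$. For the second, note that

$$\rho_1^3-\beta_1^2=p(1-p)(1-3p+4p^2-3p^3).$$

The last factor is decreasing in $p$ and equals $1/8$ at $p=1/2$.

**Proposition 5.** *Let $0<p<1/2$, $\varepsilon>0$ and $r=\max\{\rho_0,\rho_1\}$. Suppose $M\le nr^{-n/2}$ and $M\le(2p)^{-n}e^{-\varepsilon n}$. Then there are constants $\eta,K$ such that whp $V_M$ is $(\eta,K)$-regular for every variant of $S_0$.*

*Proof.* Passing to a variant changes at most $2\sqrt n$ entries in each row and column. For large $n$, it therefore preserves regularity with $\eta$ replaced by $\eta/2$. So it suffices to consider $S_0$.

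Apart from (R2), each violation involves $j\le3$ distinct draws and polynomially many choices of statements and signs. It requires all but $O(\eta n)$ coordinates to pass a test, as listed below.

| Condition | Test on a coordinate | $j$ | $\theta$ |
|---|---|---|---|
| (R1), first part | it is decided | 1 | $2p$ |
| (R1), other parts | it avoids a prescribed sign | 1 | $1-p$ |
| (R3) | $v$ conflicts with neither $w$ nor $w'$ | 3 | $\beta_0$ |
| (R4), first part | no conflict, and not both undecided | 2 | $\rho_0-q^2$ |
| (R4), second part | no conflict, and not both a prescribed sign in $v$ and $0$ in $w$ | 2 | $\rho_0-pq$ |
| (R5) | it lies in the union | 2 | $2p-p^2$ |
| (R6), witnesses $w\ne w'$ | it lies in neither set difference | 3 | $\beta_1$ |

In the last row, the probability is $\beta_1$ where the two signed rows of $S_0$ agree, and $\beta_1-p^3$ where they differ.

In every row, $M^j\theta^n$ is exponentially small. For the first row this is an assumption. For the others, $\theta<r^{j/2}$ follows from (2), from $(1-p)^2<\rho_1$, and from $\rho_1-(2p-p^2)=(1-p)(1-2p)>0$. By (1), these violations whp do not occur when $\eta$ is small.

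Condition (R6) could also fail at two statements with the same witness $w$. The test is then passed with probability $\rho_1$ where the signed rows agree, and $1-2p+2p^2<\rho_1$ where they differ. They differ in $n/2+o(n)$ positions, and $M^2\rho_1^n\le n^2$. The expected number of these violations is again exponentially small.

For (R2), fix $z$. By the same union bound, a single draw satisfies the condition with probability at most $2n(1-p)^{n/2}e^{g(\eta)n}$. Since $1-p<r$, for small $\eta$ the product of this bound with $M$ is at most $e^{-\xi n}$, for some $\xi>0$. More than $K$ draws satisfy the condition with probability at most $e^{-K\xi n}$. Choose $K$ with $K\xi>\ln3$ and sum over all $z$. $\square$

For a fixed polarity matrix, one draw forces another at a given statement with probability at most $\rho_1^{n-1}$. At $p=1/3$ we have $\rho_1=\rho_0=7/9$, and a union bound is too weak for our purpose. This is the reason for allowing variants.

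**Proposition 6.** *Let $p=1/3$, $\omega=\ln\ln n$ and $M=\lfloor\omega(9/7)^{n/2}\rfloor$. Then whp there is a variant of $S_0$ for which no member of $V_M$ forces another.*

*Proof.* Forcing at $a$ depends only on row $a$. It thus suffices to find a suitable row for a fixed $a$ with probability $1-o(1/n)$.

Let $k=\lfloor n^{1/4}\rfloor$, and split the $k^2$ columns cyclically following $a$ into $k$ blocks of size $k$. Candidate $j$ is row $a$ of $S_0$ with the signs in block $j$ reversed.

Expose coordinate $a$ of all $M$ draws, and expose completely those draws that decide $a$. The remaining draws are still independent and uniform on $A\setminus\{a\}$. Let $\pi_j$ be the conditional probability that a given remaining draw is forced at $a$ under candidate $j$. Then $M\pi_j\le\sum_iY_i$, where $Y_i=M3^{-|H_a(v^i)|}$ if $v^i_a\ne0$, and $Y_i=0$ otherwise. Here helpers refer to candidate $j$. We compute

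$$\sum_i\mathbb E\,Y_i=\tfrac23M^2(7/9)^{n-1}\le\omega^2,$$

$$\sum_i\mathbb E\,Y_i^{5/4}\le M^{9/4}\left(\tfrac23+3^{-9/4}\right)^{n-1}=e^{-\Omega(n)}.$$

The last step uses $(9/7)^{9/8}(\frac23+3^{-9/4})<0.997$.

The second sum bounds both the probability that some $Y_i$ exceeds $1$ and the variance of $\sum_i\min\{Y_i,1\}$. By Chebyshev's inequality, with probability $1-e^{-\Omega(n)}$ we have $\pi_j\le2\omega^2/M$ for all $j$.

Next, the probability that some draw is forced under two different candidates is at most

$$k^2M^3\beta_1^{n-1}+k^2M^2(7/9)^{n-1-2k}(5/9)^{2k}=o(1/n).$$

The first term counts two different forcing draws and is small by (2). The second counts a single forcing draw, using that two candidates differ in $2k$ positions.

Now label a remaining draw $j$ if it is forced under candidate $j$ only, and $0$ otherwise. Outside the event just bounded, all candidates can fail only if all labels $1,\dots,k$ occur. Given the exposure, the label counts are multinomial and hence negatively associated (Dubhashi and Ranjan 1998). In particular, the probability that all are positive is at most the product of the individual probabilities. When all $\pi_j\le2\omega^2/M$, this product is at most

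$$\left(1-(1-2\omega^2/M)^M\right)^k\le\left(1-e^{-4\omega^2}\right)^k=o(1/n).\qquad\square$$

For the upper bounds we need an estimate strong enough to cover all choices of polarities at once.

**Proposition 7.** *Fix $\alpha,\alpha'\in(0,2/3]$ and $\varepsilon>0$, and put $\theta=1-\alpha\alpha'$. Let $X_1,\dots,X_k,Y_1,\dots,Y_k$ be independent random subsets of an $n$-set. Each element lies in $X_i$ with probability $\alpha$ and in $Y_j$ with probability $\alpha'$, independently. If $k\ge\theta^{-n/2}e^{\varepsilon n}$, then with probability $1-\exp(-e^{\Omega(n)})$ some $X_i$ is disjoint from some $Y_j$.*

*Proof.* One pair $X,Y$ is disjoint with probability $\theta^n$. Given disjointness, $|X|$ and $|Y|$ are binomially distributed. Hence there are sizes

$$\ell=\frac{\alpha(1-\alpha')}{\theta}n+o(n),\qquad\ell'=\frac{\alpha'(1-\alpha)}{\theta}n+o(n)$$

such that the event $E$ that $X\cap Y=\emptyset$, $|X|=\ell$ and $|Y|=\ell'$ has probability $\pi=\theta^ne^{-o(n)}$.

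Let $\pi_1=\Pr(|X|=\ell)$, so that $\pi\le\pi_1(1-\alpha')^\ell$. By concavity, $2(1-t)\ln\frac1{1-t}\ge t$ on $[0,2/3]$. Therefore

$$2\alpha(1-\alpha')\ln\tfrac1{1-\alpha'}\ \ge\ \alpha\alpha'\ \ge\ \theta\ln\tfrac1\theta.$$

This gives $(1-\alpha')^\ell\le\theta^{n/2}e^{o(n)}$, and so $\pi_1\ge\theta^{n/2}e^{-o(n)}$. The same bound holds for $\pi_2=\Pr(|Y|=\ell')$.

Take $k_0=\lceil\theta^{-n/2}e^{\varepsilon n/2}\rceil$ sets of each kind, and let $Z$ count the pairs satisfying $E$. By symmetry, two pairs sharing their first set both satisfy $E$ with probability $\pi^2/\pi_1$, and similarly for the second set. Thus

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac1{k_0^2\pi}+\frac1{k_0\pi_1}+\frac1{k_0\pi_2}\longrightarrow0.$$

So one such group contains a disjoint pair with probability at least $1/2$, and there are $e^{\Omega(n)}$ independent groups. $\square$

## 5 Expressiveness Results

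Let $\kappa$ be the first $m$ for which $v^m$ is compatible with an earlier draw. We begin with the formalisms on either side of BADFs.

**Theorem 8.** *Let $0<p<1/2$ and $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf}\}$.*

1. *Whp $\tau^\sigma_{\mathrm{ADF}}=\kappa$. For every $\omega\to\infty$, whp $\rho_0^{-n/2}/\omega\le\kappa\le\omega\rho_0^{-n/2}$.*
2. *$\tau^\sigma_{\mathrm{SETAF}}\doteq\rho_3^{-n/2}$.*
3. *Whp $\tau^\sigma_{\mathrm{AF}}=O(\log n)$.*

*Proof.* Let $Z$ count the compatible pairs among $m$ draws. Then $\mathbb EZ=\binom m2\rho_0^n$ and $\operatorname{Var}Z\le\mathbb EZ+m^3\beta_0^n$. The bounds on $\kappa$ follow from (2) and the inequalities of Markov and Chebyshev.

In particular, whp $\kappa\le M_0=\lfloor n\rho_0^{-n/2}\rfloor$. Since $1-2p+2p^2<\rho_0$ and $\beta_0<\rho_0^{3/2}$, whp the first $M_0$ draws also satisfy:

- (a) $d(v^i,v^j)\ge2$ whenever $i\ne j$;
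- (b) no draw has at most one conflict with each of two other draws.

By (a), these draws are distinct, and Proposition 1 applies to every $V_m$ with $m\le M_0$. As $V_\kappa$ contains two distinct compatible members, $\tau^{\mathit{prf}}_{\mathcal F}\le\kappa$. Consequently, for all four formalisms, whp

$$\tau^{\mathit{adm}}_{\mathcal F}\le\tau^\sigma_{\mathcal F}\le\tau^{\mathit{prf}}_{\mathcal F}\le\kappa.\tag{3}$$

It suffices to prove lower bounds for $\mathit{adm}$ and upper bounds for $\mathit{prf}$.

(1) Let $m<\kappa$. We use the canonical construction familiar from Pührer (2015) and Strass (2015). Put $f_a(x)=x_a$ if $x\in[v]_2$ for some $v\in V_m$ deciding $a$, and $f_a(x)=-x_a$ otherwise. All members are admissible.

Suppose that some $z\notin V_m\cup\{v_{\mathbf u}\}$ is admissible as well. The sets $[v]_2$ with $v\in V_m$ are disjoint, so $[z]_2$ is covered by members extending $z$. Take one such member $v$ and some $b\in\mathrm{dec}(v)\setminus\mathrm{dec}(z)$, and put $v'=v|^b_{-v_b}$. Then $[v']_2$ is covered by other members, each having at most one conflict with $v$. By (b), a single member $w$ covers it. Hence $w\le_iv'$ and $d(v,w)\le1$, contrary to (a).

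(2) Write $T_v$ and $F_v$ for the true and false statements of $v$. Let $v,w$ be distinct preferred interpretations of a SETAF. Then $T_v\cap F_w\ne\emptyset$, as observed by Dvořák, Keshavarzi Zafarghandi and Woltran (2020). Indeed, they have a conflict, and if it lies in $F_v\cap T_w$, then it has an attack contained in $T_v$, which must meet $F_w$. Proposition 7 with $\alpha=\alpha'=p$ now gives the upper bound.

For $m\le\rho_3^{-n/2}e^{-\varepsilon n}$, a union bound shows that whp all $T_v$ and $F_v$ are nonempty, and $T_v\cap F_w\ne\emptyset$ for all distinct $v,w\in V_m$. We use the following attacks:

- $(T_v,b)$ for $v\in V_m$ and $b\in F_v$;
- $(B,a)$ whenever $a\in B$ and $B$ meets $F_v$ for every $v\in V_m$ with $a\in T_v$.

Every member is admissible. Conversely, let $z\ne v_{\mathbf u}$ be admissible. For $a\in T_z$, the pair $(A\setminus F_z,a)$ is not an attack, so some member $v$ has $a\in T_v$ and $F_v\subseteq F_z$. For $b\in F_z$, some member $w$ has $b\in F_w$ and $T_w\subseteq T_z$. It follows that $T_z$ and $F_z$ are both nonempty. Any such $v$ and $w$ satisfy $T_w\cap F_v=\emptyset$ and are therefore equal. Thus $z$ is this common member.

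(3) After $\lceil3p^{-2}\ln n\rceil$ draws, whp any two statements, equal or not, are true together in some draw. A realizing AF then has no attacks, and its only preferred interpretation makes everything true. Whp $v^1$ does not. $\square$

Our main result locates BADFs between these bounds.

**Theorem 9.** *Let $0<p<1/2$ and $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf}\}$.*

1. *If $p\le1/3$, then whp $\tau^\sigma_{\mathrm{BADF}}=\tau^\sigma_{\mathrm{ADF}}=\kappa$.*
2. *For every such $p$ we have $\tau^\sigma_{\mathrm{BADF}}\doteq\rho(p)^{-n/2}$, where*

$$\rho(p)=\begin{cases}1-2p^2&\text{if }0<p\le\frac13,\\[2pt]1-p+p^2&\text{if }\frac13\le p\le\frac{\sqrt{13}-1}6,\\[2pt]4p^2&\text{if }\frac{\sqrt{13}-1}6\le p\le\frac1{\sqrt5},\\[2pt]1-p^2&\text{if }\frac1{\sqrt5}\le p<\frac12.\end{cases}$$

*Proof.* (1) Put $M=\lfloor\rho_0^{-n/2}\ln\ln n\rfloor$, so that whp $\kappa\le M$. Here $\rho_1\le\rho_0$ and $\rho_2<\rho_0$, so Proposition 5 applies.

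Whp there is a variant under which no member of $V_M$ forces another. For $p=1/3$ this is Proposition 6. For $p<1/3$ the matrix $S_0$ itself works, since $nM^2\rho_1^{n-1}\to0$.

Theorem 4 now realizes $V_m\cup\{v_{\mathbf u}\}$ under admissible semantics for every $m<\kappa$ simultaneously. The claim follows from (3).

(2) By part (1) we may assume $p>1/3$, so that $\rho_0<\rho_1<\rho_3$.

For the lower bound, put $M=\lfloor\max\{\rho_1,\rho_2\}^{-n/2}e^{-\varepsilon n}\rfloor$. Whp $V_M$ is regular by Proposition 5. By union bounds, it is also pairwise incompatible and free of forcing under $S_0$. Theorem 4 gives $\tau^{\mathit{adm}}_{\mathrm{BADF}}>M$. Every SETAF is a BADF, so with Theorem 8 we obtain a lower bound with parameter

$$\min\{\rho_3,\max\{\rho_1,\rho_2\}\}=\rho(p).$$

For the upper bound we exhibit two obstructions. In both, $m$ is exponential in $n$, so whp each statement takes each of its three values in $\Omega(m)$ draws. When considering a statement $a$, we condition on its values in all draws.

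First let $m\ge\rho_1^{-n/2}e^{\varepsilon n}$, and fix $a$ and a possible row $a$ of the polarity matrix. The sets $H_a(w)$ with $w_a=1$ have density $p$ in $A\setminus\{a\}$. The complements of the sets $H_a^1(v)$ with $v_a=0$ have density $1-p\le2/3$. A disjoint pair means that $w$ forces $v$. By Proposition 7, whp such a pair exists for all $2^{n-1}$ rows simultaneously. Proposition 2(2) then excludes every BADF.

Second, let $m\ge\min\{\rho_2,\rho_3\}^{-n/2}e^{\varepsilon n}$. Since $mq(2p)^{n-1}\to\infty$, whp some draw has exactly one undecided statement. Apply Proposition 7 with $\alpha=\alpha'=p$. Whp, for every $a$ and every possible row, there are draws $w,w'$ with $w_a=1$, $w'_a=-1$ and disjoint helper sets. Proposition 2(3) then excludes every BADF.

Together these give an upper bound with parameter $\max\{\rho_1,\min\{\rho_2,\rho_3\}\}$. This equals $\rho(p)$ because $\rho_1<\rho_3$. $\square$

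The uniform case can be stated without reference to a random process.

**Corollary 10.** *Among the $m$-element sets of three-valued interpretations with $1\le m\le(9/7)^{n/2}$, at least half are realizable by an ADF under preferred semantics. Of these, all but a fraction $o(1)$ are realizable by a BADF, uniformly in $m$.*

*Proof.* Take $p=1/3$. The first $m$ distinct draws form a uniformly random $m$-set. With probability at least $1-\binom m2(7/9)^n\ge1/2$ we have $m<\kappa$. The set is then pairwise incompatible, and hence realizable under preferred semantics (Pührer 2015; the ADF in the proof of Theorem 8(1) does so).

Outside an event of probability $o(1)$ that does not depend on $m$, the first $\kappa$ draws are distinct and $\tau^{\mathit{prf}}_{\mathrm{BADF}}=\kappa$. In that case the set is BADF-realizable if $m<\kappa$, and not ADF-realizable if $m\ge\kappa$. $\square$

At $p=1/2$ undecided values disappear, and with them both obstructions in the proof of Theorem 9. The capacity of BADFs jumps.

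**Theorem 11.** *Let $p=1/2$ and $\sigma\in\{\mathit{mod},\mathit{prf}\}$. Then whp $\tau^\sigma_{\mathrm{AF}}=O(\log n)$, and*

$$\tau^\sigma_{\mathrm{SETAF}}\doteq(4/3)^{n/2},\qquad\tau^\sigma_{\mathrm{BADF}}\doteq2^{n/2},\qquad\tau^\sigma_{\mathrm{ADF}}=\infty.$$

*Proof.* General ADFs realize every nonempty two-valued set under both semantics (Strass 2015; Linsbichler, Pührer and Strass 2016). The arguments for AFs and SETAFs in Theorem 8 apply unchanged, because models are preferred and the draws in question are whp distinct.

*Lower bound for BADFs.* Let $M=\lfloor2^{(1/2-\varepsilon)n}\rfloor$ and $S=S_0$. Both $M2^{-n/2}$ and $M^22^{-n}$ are exponentially small. So the estimates in Proposition 5 show that, for suitable $\eta$ and $K$, whp $V_M$ has no neighbours and satisfies (R2) and (R1), except for the clause on $\mathrm{und}(v)$.

For $m\le M$ we follow the proof of Theorem 4, omitting clause (ii). There are no interpretations of type 1, and type 2 is treated as before. Every $z$ is near at most one member. For $z$ of type 3 we proceed as follows.

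- If $v$ is close to $z$, then $\Delta(z,v)\neq\emptyset$. The argument for type 2 provides a free statement $a$ with $z_a=v_a$, which we take as objector.
- Otherwise we select a free global pair and choose the objector as before. If $z$ is near a member $v$, we require that $z$ agrees with $v$ on this pair. This excludes at most $2\gamma n$ further pairs.

As in Step 3, a violation of (O2) at $a$ involves $z,z'$ of type 3 that differ on at most $\gamma n$ statements. If a member $v$ is close to one of them, then both are near $v$. This gives $z_a=v_a=z'_a$, a contradiction. Otherwise both use the global pairing, and the partner of $a$ lies in neither helper set.

Hence some BADF has admissible set $V_m\cup\{v_{\mathbf u}\}$. Its models and its preferred interpretations are exactly $V_m$.

*Upper bound for BADFs.* Let $m=\lceil2^{(1/2+\varepsilon)n}\rceil$ with $\varepsilon<1/4$. Except with probability $3^n\exp(-2^{\varepsilon n/2})$, every assignment to at most $(1+\varepsilon)n/2$ statements is extended by a draw. Assume this, and let $D$ be any BADF with $V_m\subseteq\mathit{mod}(D)$, of polarity $S$.

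By Chernoff's bound, all but an exponentially small fraction of the two-valued $x$ satisfy $|H_a(x)|\ge(1-\varepsilon)n/2$ for every $a$. For such an $x$ and any $a$, some draw agrees with $x$ outside $H_a(x)$, and therefore certifies $a$ at $x$. By Proposition 2(1), $x$ is a model. So $D$ has at least $2^{n-1}>m$ models, and $V_m$ is realized under neither semantics. $\square$

## 6 Discussion

We have measured the hierarchy of Linsbichler, Pührer and Strass (2016) by the number of random interpretations that a formalism can realize. In our model, when at least a third of the values are undecided, bipolarity whp costs not a single draw. When undecided values are rarer, it costs an exponential factor. For $1/\sqrt5\le p<1/2$, allowing support does not improve on the rate of collective attack. For $p\ne1/3$ in the range of our construction, the link polarities can even be fixed before the interpretations are seen.

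The closest work on realizability is deterministic. The roles of pairwise incompatibility for ADFs and of the condition $T_v\cap F_w\neq\emptyset$ for SETAFs are due to Pührer (2015) and to Dvořák, Keshavarzi Zafarghandi and Woltran (2020). Theorem 8 is largely a probabilistic reading of these conditions. The new ingredients are the bipolar construction of Theorem 4 and the matching obstructions. The form of Theorem 9(1), in which a property fails exactly when its most obvious obstruction appears, follows the hitting time theorems for random graphs (Bollobás and Thomason 1985).

Our notion of capacity is borrowed from associative memories (McEliece et al. 1987). Demircigil et al. (2017) show that an exponential Hopfield model has $e^{\alpha n}$ random patterns among its fixed points, for every $\alpha<\frac12\ln2$. This is the exponent of Theorem 11, but their theorem imposes no polarity constraint and does not exclude further fixed points. Xie (2026) obtains a linear threshold for the absence of false ground states in a quadratic model. In the language of Boolean networks, Theorems 9 and 11 give the capacity of locally monotone networks for storing random minimal trap spaces and fixed points without spurious ones.

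Several questions remain. For $p>1/3$ we have determined the BADF capacity only up to a factor $e^{o(n)}$, and for AFs we have given only an upper bound. Our realizations also make no attempt to limit the number of links, and they allow statements to support themselves. It would be interesting to know how the four phases change when self-support is forbidden.
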